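# The Exceptional Set of Radar Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among signals of length $N$ whose spectra occupy $B\le N/2$ consecutive bins, almost every one is determined by its ambiguity function (AF) magnitude, up to trivial ambiguities. The exceptions were known to lie in a hypersurface of the signal space, which has real dimension $2B$. We determine how far this guarantee can be improved. For all sufficiently large $B$, the exceptional set has real dimension exactly $4t$, $4t+3$ or $4t+4$, according as $B=3t$, $3t+1$ or $3t+2$. The lower bound is explicit and holds for every $B\ge4$. Exceptions with $z$ empty bins in the band have dimension at most $B+z+o(B)$. For large $B$, *every* signal in a generic complex subspace is determined precisely when the subspace has dimension at most $\lfloor B/3\rfloor$. The same results hold for time-limited signals. The upper bounds assume a complete, noiseless AF, and the threshold on $B$ is not made explicit.

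**Keywords:** Ambiguity function, band-limited signals, exceptional set, phase retrieval, radar waveforms.

## 1. Introduction

The *ambiguity function* (AF) describes the response of a matched filter to a delayed and Doppler-shifted echo [1]. For a periodic signal $\mathbf s\in\mathbb C^N$, it is

$$
\mathbf A[p,k]=\Big|\sum_{n=0}^{N-1}\mathbf s[n]\overline{\mathbf s[n-p]}\,e^{-2\pi \mathrm i nk/N}\Big|^2 .\tag{1}
$$

Finding a waveform with a given AF is a phase retrieval (PR) problem. It has four *trivial ambiguities*: **T1** a global phase, **T2** a time shift, **T3** a time reversal, and **T4** a modulation.

Pinilla, Mishra, Sadler and Arguello [2] studied this problem for band- and time-limited signals. Their uniqueness guarantee applies to *almost all* signals, meaning that the exceptions satisfy a nonzero polynomial equation. Such a statement gives no guarantee for all members of a waveform family, because even a curve can cross a hypersurface. In this paper, we find the dimension of the exceptional set.

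### 1.1 Prior art

Uniqueness for the AF goes back to Bueckner [3] and de Buda [4], and examples of non-uniqueness appear in [4–7]. For finite sequences, Garrigós, Jaming and Poly [6] showed that the exceptions lie in a semialgebraic set of real codimension one; see also Bonami, Garrigós and Jaming [7, Theorem 4.3]. These two works are the closest to ours. They construct exceptions by interleaving, by Kronecker products, and by changing phases on supports with many gaps [7, Theorem D and Section 4.3].

The guarantee in [2, Proposition 1] concerns a small number of AF samples and again excludes a hypersurface. The later convex methods [8, 9] rely on the same notion of almost all. We know of no earlier bound showing that the codimension grows with the bandwidth.

**Table 1.** Comparison with prior art. The signal space has real dimension $2B$.

| Work | Measurements | Dimension of the exceptional set |
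|---|---|---|
| [6, 7] | Complete AF | At most $2B-1$ |
| [2] | $3B-1$ samples | Stated to be at most $2B-1$ |
| This paper, $B\ge4$ | Any set of samples | At least $4B/3$ |
| This paper, large $B$ | Complete AF | Exact value, between $4B/3$ and $(4B+5)/3$ |

### 1.2 Our contributions

We show that, for large $B$, the exceptional set has codimension $2B/3+O(1)$, and we compute it exactly (Theorem 1). The extremal examples have a spectral notch covering one third of the band. Many empty bins are necessary: without them, the exceptions have asymptotically at most half of the ambient dimension (Theorem 2). We deduce a sharp threshold for replacing "almost all" by "all" on a generic subspace (Corollary 2).

The examples adapt the phase-change mechanism of [5, 7]. The main work is the upper bound. It orders the unknowns from the band edges inward, as in the pyramid arguments of [2, 10]. It also uses the dimension inequality behind Hopf's lemma [11], a density count in the spirit of Freiman's lemma [12], and the random sampling idea of Katz and Trevisan [13].

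Section 2 formulates the problem and gives the examples. Section 3 states the upper bounds, Section 4 treats subspaces, and Section 5 concludes. The appendices prove the upper bounds.

Throughout, $\mathbb T$ is the unit circle, $|\cdot|$ also denotes cardinality, and $[a,b]$ is an interval of integers. Vectors in $\mathbb C^B$ are indexed by $[0,B-1]$ and extended by zero. The dimension of a semialgebraic set is its real dimension. Every $o(B)$ term depends on $B$ alone.

## 2. Problem Formulation

### 2.1 Ambiguity partners

Let the discrete Fourier transform of $\mathbf s$ vanish outside $B\le N/2$ consecutive bins. By **T4** we take these bins to be $[0,B-1]$, and we collect their values in $\mathbf x\in\mathbb C^B$. The *row* at lag $q\ge0$ is the polynomial

$$
R_q[\mathbf x](w)=\sum_n x_{n+q}\overline{x_n}\,w^n .
$$

Fourier inversion in (1) gives $\mathbf A[p,k]=N^{-2}|R_k[\mathbf x](e^{2\pi \mathrm ip/N})|^2$ for $0\le k<B$. The other entries vanish or follow from $\mathbf A[p,k]=\mathbf A[-p,-k]$. Each $|R_k|^2$ is a trigonometric polynomial of degree less than $B$, so its $N$ samples determine it. This leads to the following definition, which agrees with [7].

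**Definition 1.** Vectors $\mathbf x,\mathbf y\in\mathbb C^B$ are *partners* if $|R_q[\mathbf x]|=|R_q[\mathbf y]|$ on $\mathbb T$ for all $q\ge0$. They are *trivial partners* if $y_n=e^{\mathrm i(\phi+\beta n)}x_{\epsilon n+a}$ for some $\phi,\beta\in\mathbb R$, $\epsilon=\pm1$ and $a\in\mathbb Z$. The *exceptional set* $\mathcal E_B$ consists of all $\mathbf x$ that have a nontrivial partner.

Thus $\mathbf x\notin\mathcal E_B$ means that the complete AF determines the signal among $B$-band-limited signals, up to **T1**–**T4**. The reversal carries no conjugation, as in [2, Definition 2]. The set $\mathcal E_B$ is semialgebraic by the Tarski–Seidenberg theorem.

### 2.2 Non-uniqueness for band-limited signals

Put $t=\lfloor B/3\rfloor$ and

$$
D(B)=\begin{cases}4t,&B=3t,\\ 4t+3,&B=3t+1,\\ 4t+4,&B=3t+2.\end{cases}
$$

**Proposition 1.** *If $B\ge4$, then $\dim\mathcal E_B\ge D(B)$. If $B$ is also even, the elements of $\mathcal E_B$ with no zero entry form a set of dimension at least $B+1$.*

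*Proof.* **Step 1: A notch.** Let $\mathbf x$ have support $[0,t]\cup[2t+1,B-1]$. Obtain $\mathbf y$ by multiplying the second block by $e^{\mathrm i\alpha}$. Differences within a block are at most $t$, and differences between blocks exceed $t$. Hence each row is either unchanged or multiplied by $e^{\mathrm i\alpha}$, and $\mathbf y$ is a partner.

All these partners agree at positions $0$ and $1$, so no two differ by a factor $e^{\mathrm i(\phi+\beta n)}$. At most two are therefore trivial. Every such $\mathbf x$ is exceptional, which gives dimension $2(B-t)$. This equals $D(B)$ unless $B=3t+1$.

**Step 2: A narrower notch.** For $B=3t+1$, take support $[0,t]\cup[2t,3t]$ and impose $|x_0x_t|=|x_{2t}x_{3t}|$. This defines a manifold of dimension $4t+3$. Multiply the second block by $e^{\mathrm i\alpha}$ as before. Only the row

$$
R_t[\mathbf x]=e_0+e_tw^t+e_{2t}w^{2t},\qquad |e_0|=|e_{2t}|,
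$$

needs attention. Choose $e^{\mathrm i\alpha}e_t=e_0e_{2t}\overline{e_t}/|e_0|^2$. This exchanges the two terms of the coefficient $e_t\overline{e_0}+e_{2t}\overline{e_t}$ of $w^t$ in $|R_t|^2$, so $|R_t|$ is preserved. The partner is nontrivial on the nonempty open subset where $e^{\mathrm i\alpha}\ne1$ and $|x_0|\ne|x_{3t}|$.

**Step 3: No zero entries.** We recall the interleaving construction of [6, 7]. For $\mathbf a\in(\mathbb C\setminus\{0\})^{B/2}$ and $\lambda>1$, put

$$
(x_{2n},x_{2n+1})=(a_n,\lambda a_n),\qquad (y_{2n},y_{2n+1})=(\lambda a_n,a_n).
$$

The rows at odd lags coincide. At lag $2q$, they equal $R_q[\mathbf a](w^2)$ times $1+\lambda^2w$ and $\lambda^2+w$, respectively, and these factors have equal modulus on $\mathbb T$. If $|a_0|\ne|a_{B/2-1}|$, then $|y_0|\notin\{|x_0|,|x_{B-1}|\}$, so the partner is nontrivial. This family has dimension $B+1$. ∎

Discarding AF samples only enlarges the exceptional set, so Proposition 1 applies to every sampling pattern.

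## 3. Dimension of the Exceptional Set

### 3.1 Band-limited signals

The following theorem shows that the notched examples are optimal.

**Theorem 1.** *There is an absolute constant $B_0$ such that $\dim\mathcal E_B=D(B)$ for all $B\ge B_0$.*

The next result relates the dimension to the number of empty bins.

**Theorem 2.** *Uniformly in $z$, the elements of $\mathcal E_B$ with exactly $z$ zero entries form a set of dimension at most $B+z+o(B)$.*

*Proof of Theorems 1 and 2.* See Appendix B. ∎

**Remark 1.** By Proposition 1, Theorem 2 is sharp up to $o(B)$ for $z=\lfloor B/3\rfloor$, and for $z=0$ when $B$ is even.

The proof compares the rows of two partners. Suppose first that a row of $\mathbf y$ is a unimodular multiple neither of the row of $\mathbf x$ nor of its reversal. Unless the row is very sparse, the two innermost entries that it involves have at most one real degree of freedom (Lemma 1). A large family of exceptions must therefore have many proportional rows, and these nearly determine the ratios $y_n/x_n$ (Lemma 5). Once the ratios are fixed, a non-proportional row with $k$ coefficients imposes about $k$ real conditions (Lemmata 2 and 3).

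### 3.2 Time-limited signals

**Corollary 1.** *Proposition 1 and Theorems 1 and 2 also hold within the class of signals supported on $B\le N/2$ consecutive time samples.*

*Proof.* Shift the support to $[0,B-1]$ and put $x_n=\mathbf s[n]$. Then $\mathbf A[p,k]=|R_p[\mathbf x](e^{-2\pi \mathrm ik/N})|^2$ for $0\le p<B$, which leads again to Definition 1. ∎

## 4. Uniqueness on Subspaces

A design may restrict the waveform to linear combinations of a few basis pulses. Theorem 1 determines how many generic pulses can be used without admitting any exception.

**Corollary 2.** *Let $B\ge B_0$ and $1\le k\le B$. If $k\le\lfloor B/3\rfloor$, almost every complex $k$-dimensional subspace of $\mathbb C^B$ is disjoint from $\mathcal E_B$. If $k>\lfloor B/3\rfloor$, almost every such subspace meets $\mathcal E_B$.*

*Proof.* The set $\mathcal E_B$ excludes $0$ and is invariant under nonzero complex scalars. Its lines form a set of dimension $D(B)-2$. The subspaces containing a given line have real codimension $2(B-k)$ in the Grassmannian. Hence those meeting $\mathcal E_B$ have codimension at least

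$$
2B-D(B)+2-2k\ge 2t+1-2k,
$$

which is positive for $k\le t$.

If $k>t$, then any $t+1$ coordinates are linearly independent on almost every subspace. Such a subspace contains a vector that vanishes exactly on $[t+1,2t]$. This vector is exceptional by Step 1 of Proposition 1. ∎

## 5. Summary

For large bandwidth, the signals that are not determined by their complete AF have about two thirds of the ambient dimension. Without empty bins, this fraction is asymptotically at most one half. Our argument uses Ramsey's theorem and gives a very large $B_0$. We do not know whether the formula of Theorem 1 holds for every $B\ge4$, and we make no claim about stability under noise.

## Appendix A. Polynomials with Equal Modulus

We use standard facts about semialgebraic sets [14]. Each is a finite union of smooth manifolds. The dimension of a finite union is the largest dimension of its members, and semialgebraic maps do not increase dimension. If $\Phi$ and $\pi$ are semialgebraic maps on $\mathcal Z$, then

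$$
\dim\pi(\mathcal Z)\le\dim\Phi(\mathcal Z)+\max_\varphi\dim\pi(\Phi^{-1}(\varphi)).\tag{2}
$$

When using (2), we say that $\Phi$ *records* the quantities that define it.

**Lemma 1.** *Fix polynomials $Q,Q'$ involving only $w,\dots,w^{m-1}$, where $Q$ has at least two nonzero coefficients. Put*

$$
P=a+Q+bw^m,\qquad P'=a'+Q'+b'w^m,\qquad P^*(w)=w^m\overline{P(1/\overline w)}.
$$

*The set of $(a,b,a',b')\in\mathbb C^4$ such that $|P|=|P'|$ on $\mathbb T$ and $P'\notin\mathbb TP\cup\mathbb TP^*$ has dimension at most one.*

*Proof.* Equip $\mathbb C^2=\mathbb R^4$ with the quadratic form $|\xi|^2-|\xi'|^2$, which has signature $(2,2)$. Denote its bilinear form by $\langle\cdot,\cdot\rangle$. For a solution, write

$$
X(\theta)=e^{-\mathrm im\theta/2}\big(P(e^{\mathrm i\theta}),P'(e^{\mathrm i\theta})\big)=F(\theta)+W_1\cos\tfrac{m\theta}2+W_2\sin\tfrac{m\theta}2 .
$$

Here $F$ is fixed and has frequencies of absolute value at most $m/2-1$. The map $(a,b,a',b')\mapsto(W_1,W_2)$ is a real-linear bijection. Let $H$ be the real span of the values of $F$. The values of $X$ are null vectors and span $V=H+\operatorname{span}(W_1,W_2)$.

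**Step 1: $V$ is nondegenerate.** Suppose that $0\ne v\in V\cap V^\perp$. The quotient $v^\perp/\mathbb Rv$ has signature $(1,1)$, so the null vectors of $v^\perp$ form two totally isotropic planes. By analyticity, $X$ stays in one of them. Such a plane is the graph of $\xi\mapsto c\xi$ or $\xi\mapsto c\overline\xi$ with $c\in\mathbb T$. This gives $P'=cP$ or $P'=cP^*$, which is excluded.

**Step 2: The inner products are fixed.** Put $W=(W_1-\mathrm iW_2)/2\in\mathbb R^4\otimes\mathbb C$ and extend the form bilinearly. The identity $\langle X,X\rangle=0$ reads

$$
\langle F,F\rangle+2\langle W,\overline W\rangle+2\operatorname{Re}\big(2\langle F,W\rangle e^{\mathrm im\theta/2}+\langle W,W\rangle e^{\mathrm im\theta}\big)=0 .
$$

The three terms involving $W$ occupy the disjoint frequency sets $\{0\}$, $\pm[1,m-1]$ and $\{\pm m\}$. Therefore $\langle W_1,W_2\rangle=0$ and $\langle W_1,W_1\rangle=\langle W_2,W_2\rangle=\gamma$. Moreover, $\gamma$ and the products $\langle\eta,W_i\rangle$ for $\eta\in H$ are the same for all solutions.

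**Step 3: $\dim H\ge2$.** Otherwise $F=f\eta$, where $f$ is a real trigonometric polynomial in $\theta/2$. It is nonconstant by the assumption on $Q$. Then $fg+\gamma=0$, where

$$
g=\langle\eta,\eta\rangle f+2\langle\eta,W_1\rangle\cos\tfrac{m\theta}2+2\langle\eta,W_2\rangle\sin\tfrac{m\theta}2 .
$$

Degrees add under multiplication, so $g=0$ and $\gamma=0$. The form then vanishes on $V$, contradicting Step 1.

**Step 4: The solutions lie in one orbit.** Take a second solution $(\widetilde W_1,\widetilde W_2)$ with span $\widetilde V$. By Step 1, a combination of the generators of $V$ vanishes exactly when it is orthogonal to all of them, and likewise for $\widetilde V$. By Step 2, there is thus an isometry $V\to\widetilde V$ that fixes $H$ pointwise and sends $W_i$ to $\widetilde W_i$.

Witt's theorem [15] states that an isometry between subspaces of a nondegenerate quadratic space extends to the whole space. Hence all solutions lie in one orbit of the pointwise stabilizer of $H$ in $O(2,2)$. Its Lie algebra is the space of skew forms on $\mathbb R^4/H$, which has dimension $\binom{4-\dim H}2\le1$. ∎

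**Lemma 2.** *Fix finite sets $J,J'$ of exponents and nonzero numbers $\mu_j$ for $j\in J\cap J'$. Let $\mathcal L$ be the space of pairs of polynomials $(P,P')$, supported in $J$ and $J'$ respectively, whose coefficients satisfy $P'_j=\mu_jP_j$ on $J\cap J'$. Put $k=\dim_{\mathbb C}\mathcal L=|J\cup J'|$. The pairs in $\mathcal L$ with $|P|=|P'|$ on $\mathbb T$ and $P'\notin\mathbb TP$ form a set of dimension at most $k+1$.*

*Proof.* For such a pair, $f=P'/P$ is a nonconstant rational function that is unimodular on $\mathbb T$. The pair lies in the kernel $\mathcal W_f$ of the linear map $\Lambda_f(P,P')=P'-fP$ on $\mathcal L$.

Parametrize the functions $f$ that occur by their reduced fractions with monic denominator. Partition them into finitely many smooth manifolds on which both degrees and $\rho=\dim_{\mathbb C}\mathcal W_f\ge1$ are constant. For a manifold of dimension $\sigma$, it suffices to prove $\sigma+2\rho\le k+1$. We use the fact that a complex $n$-dimensional space of rational functions exhibits exactly $n$ distinct orders at any given point.

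*Case $\sigma\ge1$.* The kernels form a smooth vector bundle over the manifold. Fix $f$, a tangent vector $\dot f$ and $(P,P')\in\mathcal W_f$. Differentiating $P'=fP$ along a section gives

$$
\dot fP=\dot P'-f\dot P\in\operatorname{im}\Lambda_f .
$$

The functions $\dot f$ form a real space of dimension $\sigma$. Since $\dot f/f$ is purely imaginary on $\mathbb T$, their complex span has complex dimension $\sigma$. Its products with the polynomials $P$ exhibit at least $\sigma+\rho-1$ distinct orders at $0$, because $|U+U'|\ge|U|+|U'|-1$ for finite nonempty sets of integers. Hence $\sigma+\rho-1\le\operatorname{rank}\Lambda_f=k-\rho$.

*Case $\sigma=0$.* Suppose first that $\lambda=f(0)$ is finite and nonzero, and put $J_\lambda=\{j\in J\cap J':\mu_j=\lambda\}$. For every nonzero element of $\mathcal W_f$, the lowest exponent of $P$ lies in $J_\lambda$. Thus $\rho\le|J_\lambda|$. The map $(P,P')\mapsto P'-\lambda P=(f-\lambda)P$ is injective on $\mathcal W_f$, and its values are supported in $(J\cup J')\setminus J_\lambda$. Thus $\rho\le k-|J_\lambda|$, and $2\rho\le k$.

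If $f(0)=0$, then $f(\infty)=\infty$ by reflection in $\mathbb T$. The lowest exponent of $P$ lies in $J\setminus J'$, and the highest exponent of $P'$ lies in $J'\setminus J$. Again $2\rho\le k$. The case $f(0)=\infty$ is symmetric. ∎

## Appendix B. Proof of Theorems 1 and 2

### B.1 Preliminaries to the proof

Put $M=B-1$ and consider nontrivial partners $(\mathbf x,\mathbf y)$ with $x_0x_M\ne0$. The row at lag $M$ gives $|y_0y_M|=|x_0x_M|$. Let $\mathcal S,\mathcal S'$ be the supports, and put $r_n=y_n/x_n$ on $\mathcal S\cap\mathcal S'$.

A lag $q\ge1$ is *direct* if $R_q[\mathbf y]=c_qR_q[\mathbf x]$ for some $c_q\in\mathbb T$. For a zero row we take $c_q=1$. A lag is *reflected* if it becomes direct when $y_n$ is replaced by $y_{M-n}$. Equivalently, $R_q[\mathbf y]\in\mathbb TR_q[\mathbf x]^*$, with $*$ as in Lemma 1 for $m=M-q$.

Partition the pairs into finitely many classes according to $\mathcal S$, $\mathcal S'$, the direct lags and the reflected lags. Fix a nonempty class $\mathcal Z$. Let $d$ be the dimension of its projection to $\mathbf x$, and put $z=B-|\mathcal S|$. Until the last step of the proof, assume that

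$$
3|\mathcal S|>2B+2.\tag{3}
$$

In particular, $z<B/3$.

**Lemma 3.** *Take one or two non-direct lags, and let $\mathcal I\subset[0,M]$ contain all pairs of positions in $[0,M]$ at these lags. Suppose that these pairs are the edges of a graph on $\mathcal I$ consisting of $\kappa$ disjoint paths, isolated vertices included. Let $\nu$ be the number of edges with both ends outside $\mathcal S$. On any semialgebraic subset of $\mathcal Z$ where the ratios $r_n$, $n\in\mathcal I\cap\mathcal S\cap\mathcal S'$, are constant, the restrictions $\mathbf x|_{\mathcal I}$ form a set of dimension*

$$
\delta\le|\mathcal I|+\kappa+|\mathcal I\cap(\mathcal S'\setminus\mathcal S)|-\nu+2 .
$$

*Proof.* Put $V_x=\mathcal I\cap\mathcal S$ and $V=\mathcal I\cap(\mathcal S\cup\mathcal S')$. Let $E_x$ be the set of edges inside $\mathcal S$, and $E$ the set of edges inside $\mathcal S$ or inside $\mathcal S'$. Define $\xi_n=x_n$ on $V_x$ and $\xi_n=y_n$ on $V\setminus V_x$.

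Since the ratios are fixed, the chosen rows of $\mathbf x$ and $\mathbf y$ determine the products $\xi_{n'}\overline{\xi_n}$ on all edges of $E$. By Lemma 2, applied to each lag, these products range over a set of dimension at most $|E|+2$. On a path, the products and one vertex value determine all vertex values. Applying this to $(V,E)$ and to $(V_x,E_x)$ gives

$$
\delta\le 2(|V|-|E|)+|E|+2,\qquad \delta\le2(|V_x|-|E_x|)+|E|+2 .
$$

The average of these bounds is $\delta\le|V|+|V_x|-|E_x|+2$. Each vertex has degree at most two, so $|E_x|\ge|\mathcal I|-\kappa-2(|\mathcal I|-|V_x|)+\nu$. Substitution gives the claim. ∎

The next lemma treats the case that produces the exact constant.

**Lemma 4.** *There is a least non-direct lag $p$, and $p\le z+2$. If $B\ge12$ and $p>B/4$, then $d\le D(B)$.*

*Proof.* We may assume $p\ge3$, allowing $p=\infty$ for the moment. Split $\mathcal S$ into *clusters* wherever consecutive elements differ by at least $p$. If $n,n+q\in\mathcal S$ and $1\le q<p$, then both positions lie in $\mathcal S'$ and

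$$
r_{n+q}\overline{r_n}=c_q.\tag{4}
$$

By (3), $\mathcal S$ contains three consecutive integers. Multiplying $y_n$ by a suitable $e^{\mathrm i\beta n}$, we arrange that $c_1=1$.

**Step 1: Every constant occurring in (4) equals one.** Otherwise, let $q\ge2$ be the least lag that occurs with $c_q\ne1$. Split $\mathcal S$ into $g$ pieces wherever consecutive elements differ by at least $q$. The argument of $r$ is constant on each piece with more than one element. Hence no piece contains two elements at distance $q$, and $g\ge2$.

A piece with $s$ elements spanning $\ell$ positions is disjoint from its translate by $q$. Thus $2s\le\ell+q$, and adding $s\le\ell$ gives $3s\le2\ell+q$. The spans sum to at most $B-(g-1)(q-1)$. Therefore

$$
3|\mathcal S|\le2B+2-(g-2)(q-2)\le2B+2,
$$

contrary to (3).

**Step 2: There are at least two clusters.** By (4), $|r|=1$ on three consecutive elements of $\mathcal S$. Hence $r$ is a unimodular constant on their cluster. Suppose that this is the only cluster. Then every position is at distance less than $p$ from $\mathcal S\subset\mathcal S'$, and directness forces $\mathcal S'=\mathcal S$. The partners would be trivial. So there are at least two clusters, and $p-1\le z$.

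**Step 3: The row at lag $p$.** Now let $B\ge12$ and $p>B/4$. Since $z<2(p-1)$, there are exactly two clusters, containing $0$ and $M$ respectively. Both lie in $\mathcal S'$. Every position is again at distance less than $p$ from $\mathcal S$, so $\mathcal S'=\mathcal S$. Since $|r_0r_M|=1$, we have $|r|=1$ on both clusters. After a global phase change, $r=1$ on the first and $r=e^{\mathrm i\alpha}\ne1$ on the second.

As $p$ is non-direct, its row contains a term joining the clusters and a term inside a cluster. The clusters are at distance at least $p$, so there is exactly one joining pair $\{a,a+p\}$. Write $R_p[\mathbf x]=Cw^a+R_0$, with $R_0\ne0$. Equality of moduli gives

$$
\operatorname{Re}\big[(1-e^{-\mathrm i\alpha})\overline Cw^{-a}R_0\big]=0\quad\text{on }\mathbb T .
$$

Thus, for some $\omega\in\mathbb T$, the coefficients of $\omega R_0$ at exponents $a+j$ and $a-j$ are conjugate. In particular, the two clusters contain the same positive number of pairs at lag $p$, and $M\ge3p$.

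Let the row have $k$ nonzero coefficients. They range over a set of dimension at most $k+2$, counting $k-1$ for the conjugate pairs, one for $\omega$ and two for $C$. The pairs at lag $p$ form paths, and $k\ge B-p-2z$. Hence

$$
d\le2(|\mathcal S|-k)+k+2\le B+p+2.\tag{5}
$$

Since $3p\le B-1$, this proves $d\le D(B)$ except when $B=3t$ and $p=t-1$.

**Step 4: The remaining case.** Here $M=3p+2$, and (3) gives $z\le p$. So at most one zero lies outside the gap between the clusters. The intervals $[0,a]$ and $[a+p,M]$ together contain four pairs at distance $p$, and these pairs are disjoint. At least three lie in $\mathcal S$. By Step 3, all four do, with two on each side. Thus $a=p+1$ and $k=5$.

The next row is $e_0+e_pw^p+e_{p+1}w^{p+1}+e_{2p+1}w^{2p+1}$. All four coefficients are nonzero, and the middle two join the clusters. Equality of moduli at frequencies $p$ and $p+1$ gives

$$
|e_0e_p|=|e_{2p+1}e_{p+1}|,\qquad|e_0e_{p+1}|=|e_{2p+1}e_p|,
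$$

so $|e_0|=|e_{2p+1}|$. For $\lambda>0$, the scaling $(x_0,x_p)\mapsto(\lambda x_0,x_p/\lambda)$ preserves $R_p[\mathbf x]$ and multiplies $|e_0/e_{2p+1}|$ by $\lambda$. Each scaling orbit therefore contains at most one admissible $\mathbf x$, and the first bound in (5) drops by one. Since $|\mathcal S|\le2t+2$, we obtain $d\le2|\mathcal S|-4\le4t$. ∎

We now order the positions from the edges inward. Put $L=\lfloor B/2\rfloor$. For $0\le j<L$, *level* $j$ is the pair of positions $\{j,M-j\}$. If $B$ is odd, the middle position belongs to no level. The *row of level* $j$ is

$$
R_{M-j}[\mathbf x]=\sum_{i=0}^jx_{M-j+i}\overline{x_i}\,w^i .\tag{6}
$$

Its coefficients involve disjoint pairs of positions. For $j\ge1$, the two end coefficients pair level $j$ with level $0$, and the interior coefficients involve only levels below $j$. A level is direct or reflected if its lag $M-j$ is. It is *tame* in either case and *wild* otherwise.

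Comparing the coefficients of $w^{q'}$ in $|R_q|^2$ gives, for $q,q'\ge0$,

$$
\sum_nx_nx_{n+q+q'}\overline{x_{n+q}x_{n+q'}}=\sum_ny_ny_{n+q+q'}\overline{y_{n+q}y_{n+q'}}.\tag{7}
$$

For $q+q'=M$, this becomes

$$
x_0x_M\overline{x_jx_{M-j}}=y_0y_M\overline{y_jy_{M-j}}.\tag{8}
$$

Call a level *full* if both of its $\mathbf x$-entries are nonzero. By (8), this is equivalent to the same property for $\mathbf y$. Given level $0$, either ratio on a full level determines the other. Call a level *empty* if both $\mathbf x$ and $\mathbf y$ vanish on it.

Put $K=\lceil B^{1/2}\rceil$ and $h=\lceil B^{4/5}\rceil$. Let $Y_l$ be the number of positions of $\mathcal S'\setminus\mathcal S$ on levels $0,\dots,l$.

**Lemma 5.** *Let $B$ be large and $l<L$. Suppose that $l=0$, or that $[l-h+1,l]$ contains a set $\mathcal D$ of $K$ direct levels. Then there is a semialgebraic map $\Phi$ on $\mathcal Z$ with*

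$$
\dim\Phi(\mathcal Z)+Y_l\le z+o(B)
$$

*such that, on each fiber of $\Phi$:*

*(a) all ratios on levels $0,\dots,l$ are constant;*

*(b) the restriction of $\mathbf x$ to these levels determines the restriction of $\mathbf y$.*

*Proof.* If $l=0$, record both vectors on level $0$. Assume now that $\mathcal D$ is given.

**Step 1: Bad levels.** Call a full level $j\in[1,l-h]$ *good* if level $m-j$ meets $\mathcal S$ for at least $\sqrt K$ values $m\in\mathcal D$. Otherwise call it *bad*.

If $j$ is full, $m$ is direct and $\mathbf x$ vanishes on level $m-j$, then (6) shows that $\mathbf y$ vanishes there too. Let $b$ and $e$ be the numbers of bad and empty levels. Double counting gives $b(K-\sqrt K)\le eK$, so $b\le e+B^{3/4}$.

An empty level contains two zeros of $\mathbf x$. Each position counted by $Y_l$ is a zero of $\mathbf x$ on a nonempty level. Therefore

$$
2b+Y_l\le z+o(B).\tag{9}
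$$

**Step 2: Monomial levels.** Call level $j\ge1$ *monomial* if (6) has exactly one nonzero coefficient, say at exponent $i$. Then $j\le z<B/3$. The row of $\mathbf y$ is also a monomial, say with exponent $i'$. For $0\le q\le M-j$, identity (7) reduces to

$$
x_ix_{i+M-j}\,\overline{x_{i+q}x_{i+M-j-q}}=y_{i'}y_{i'+M-j}\,\overline{y_{i'+q}y_{i'+M-j-q}}.\tag{10}
$$

Both sides are nonzero for at least $B-j-2z$ values of $q$. If $j\le B/3-B^{9/10}$, this gives at least $B^{9/10}$ values. Each uses at most four positions under the conjugation bars, and each position is used by at most four values. We can thus select $B^{9/10}/16$ or more values whose position sets are disjoint.

**Step 3: A sampling set.** Include each position in a set $\mathcal C$ independently with probability $B^{-1/5}$. We require three properties.

- The set has at most $2B^{4/5}$ elements. This has probability at least $1/2$.
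- For every good $j$, the set $\mathcal C\cap\mathcal S$ meets some level $m-j$ with $m\in\mathcal D$. For each $j$, this fails with probability at most $\exp(-B^{1/20})$.
- For every monomial $j\le B/3-B^{9/10}$, some nonzero instance of (10) has all its conjugated entries at positions in $\mathcal C$. For each $j$, this fails with probability at most $\exp(-B^{1/10}/16)$.

For large $B$, some $\mathcal C$ has all three properties, and it depends only on the class $\mathcal Z$.

Let $\Phi$ record $\mathbf x$ and $\mathbf y$ on $\mathcal C$, on level $0$, on the levels in $[l-h+1,l]$, and on the levels between $B/3-B^{9/10}$ and $B/3$. Let it also record $c_{M-m}$ for $m\in\mathcal D$, and one ratio on each bad level. Then $\dim\Phi(\mathcal Z)\le2b+o(B)$, and (9) gives the required bound.

**Step 4: Induction on the level.** Fix a fiber. We prove (a) and (b) on levels $0,\dots,j$ by induction on $j\le l$. There is nothing to prove at level $j$ if both vectors are recorded there or if $\mathbf y$ vanishes there.

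Suppose that $j$ is full. If it is bad, one ratio is recorded. If it is good, a direct row in $\mathcal D$ pairs one of its entries with a recorded nonzero entry, and this fixes one ratio. The other is fixed by (8). Both claims follow.

Otherwise $\mathbf y$ has exactly one nonzero entry $y_n$ on level $j$, and it appears in an end coefficient of the row. Suppose that the row is not a monomial. Its opposite extreme nonzero coefficient is then interior. Two polynomials with equal modulus on $\mathbb T$ have the same distance between their extreme exponents. They also have the same product of the highest coefficient with the conjugate of the lowest. This product expresses $y_n$ through $\mathbf x$ on levels up to $j$ and $\mathbf y$ on lower levels, proving (b). If $x_n\ne0$, the two rows have the same extreme exponents. The same identity then expresses $r_n$ through ratios on lower levels, proving (a).

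Finally, suppose that the row is a monomial. Then $i'\in\{0,j\}$, and $y_{i'}y_{i'+M-j}$ is $y_n$ times an entry on level $0$. The instance of (10) selected in Step 3 proves (b). If $x_n\ne0$, then $i=i'$, and the same instance fixes $r_n$. ∎

### B.2 Proof of the theorems

Let $B$ be large, and let $\mathcal Z$ be a class satisfying (3).

**Step 1: Choice of orientation.** Divide the levels into consecutive blocks of $h$ levels, with the last block possibly shorter. Let $l$ be the top level of the last block containing at least $2K$ tame levels, or $l=0$ if there is no such block. At most $2K\lceil L/h\rceil=o(B)$ tame levels lie above $l$.

Reversing $\mathbf y$ throughout the class exchanges direct and reflected lags and leaves $d$ unchanged. We may therefore assume that Lemma 5 applies to $l$. Let $\Phi$ be the map it provides.

**Step 2: A bound from one row.** Let $q$ be a non-direct lag, and let $\nu_q$ count the pairs at distance $q$ in $[0,M]\setminus\mathcal S$. In addition to $\Phi$, record the ratios above level $l$ and at the middle position.

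By (8), each level above $l$ contributes at most one free complex ratio or one position of $\mathcal S'\setminus\mathcal S$, but not both. Apply Lemma 3 with $\mathcal I=[0,M]$ and $\kappa=q$. By (2),

$$
d\le B+z+q-\nu_q+2(L-l)+o(B).\tag{11}
$$

**Step 3: A bound from the wild levels.** Suppose that $l+h<L$. We claim that

$$
d\le \tfrac B2+2z+o(B)\qquad\text{or}\qquad d\le B+z-(L-l)+o(B).\tag{12}
$$

Let $m_0$ be the last level whose row (6) has at most one nonzero interior coefficient. Then $\mathbf x$ has at least $m_0-2$ zeros on levels up to $m_0$, so $m_0\le z+2$.

Let $\Delta(j)$ be the dimension of the set of restrictions of pairs $(\mathbf x,\mathbf y)\in\mathcal Z$ to levels $0,\dots,j$. By Lemma 1, a wild level above $m_0$ increases $\Delta$ by at most one. Any level increases it by at most eight. Hence

$$
d\le\Delta(j)+(L-j)+o(B)\qquad\text{for }\max(l,m_0)\le j<L.\tag{13}
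$$

Suppose first that $m_0>l$. On levels up to $m_0$, the vector $\mathbf x$ has at most $m_0+4$ nonzero entries. Polynomials of bounded degree with prescribed modulus on $\mathbb T$ are finite in number up to a unimodular factor. So, given these entries of $\mathbf x$ and level $0$ of $\mathbf y$, each of the levels $1,\dots,m_0$ of $\mathbf y$ has at most one degree of freedom. Thus $\Delta(m_0)\le3m_0+O(1)$, and (13) gives the first alternative.

Suppose next that $m_0\le l$. The block following $l$ contains two wild levels $l_1<l_2\le l+h$. In addition to $\Phi$, record both vectors on levels $l+1,\dots,l_2$.

Let $\mathcal I$ be the union of levels $0,\dots,l_2$. The pairs at lags $M-l_1$ and $M-l_2$ form a graph on $\mathcal I$ in which each vertex has at most one edge of each lag. There is no cycle, since every two alternating steps move the left endpoint by the same nonzero amount. Counting vertices and edges gives $\kappa=l_2-l_1\le h$.

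By Lemma 3, the restrictions $\mathbf x|_{\mathcal I}$ on each fiber have dimension at most $2l+Y_l+o(B)$. By Lemma 5(b), they determine $\mathbf y|_{\mathcal I}$. Hence $\Delta(l_2)\le2l+z+o(B)$, and (13) gives the second alternative.

**Step 4: Choice of the lag.** Put $k=\lfloor\frac14\log_2B\rfloor$. Every two-coloring of the pairs from a set of $4^k$ elements has a monochromatic $k$-element subset, by Ramsey's theorem. Hence there are integers $1\le a_1<\dots<a_k\le\sqrt B$ whose positive differences are all non-direct or all direct.

*All differences non-direct.* We use van der Corput's averaging argument. Let $\chi$ be the indicator of $[0,M]\setminus\mathcal S$. The Cauchy–Schwarz inequality gives

$$
kz+\sum_{i\ne j}\nu_{|a_i-a_j|}=\sum_{n\in\mathbb Z}\Big(\sum_i\chi(n+a_i)\Big)^2\ge\frac{k^2z^2}{B+\sqrt B}.
$$

So some non-direct $q\le\sqrt B$ has $\nu_q\ge z^2/B-o(B)$, and (11) becomes

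$$
d\le B+z-\frac{z^2}B+2(L-l)+o(B).\tag{14}
$$

We deduce that

$$
d\le B+z-\frac{z^2}{3B}+o(B)\le\frac{35}{27}B+o(B).\tag{15}
$$

If $l+h\ge L$, the first inequality follows from (14) alone. Under the first alternative of (12), it follows from $z<B/3$. Under the second, add twice that inequality to (14) and divide by three. The second inequality in (15) uses $z<B/3$.

*All differences direct.* Join two positions of $\mathcal S'$ when their distance is one of these differences. By directness, both ends of every edge lie in $\mathcal S$, so the positions of $\mathcal S'\setminus\mathcal S$ are isolated.

A translate of $\{a_1,\dots,a_k\}$ meets at most one component of this graph, and each component meets at least $k$ translates. There are thus at most $(B+\sqrt B)/k=o(B)$ components. In particular, $|\mathcal S'\setminus\mathcal S|=o(B)$.

Record the constants $c_{a_j-a_i}$ and one ratio in each component contained in $\mathcal S$. This fixes all ratios at a cost of $o(B)$ dimensions. Apply Lemma 3 to the least non-direct lag $p$. With Lemma 4, this gives

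$$
d\le B+p+o(B)\le B+z+o(B).\tag{16}
$$

If $p\le B/4$, then $d\le\frac54B+o(B)$. If $p>B/4$, then $d\le D(B)$ by Lemma 4.

**Step 5: Conclusion.** We have $D(B)\ge4B/3$ and $\frac54<\frac{35}{27}<\frac43$. By Step 4, there is a $B_1$ such that, for $B\ge B_1$, every class satisfying (3) has

$$
d\le D(B)\qquad\text{and}\qquad d\le B+z+o(B).\tag{17}
$$

If (3) fails, then $d\le2|\mathcal S|$. This is at most $2\lfloor(2B+2)/3\rfloor\le D(B)$ and also at most $B+z+2$. So (17) holds for every class.

It remains to remove the assumption $x_0x_M\ne0$. The largest lag with a nonzero row shows that the supports of two partners span the same number $B'\le B$ of positions. After shifting both, we may apply (17) in $\mathbb C^{B'}$ if $B'\ge B_1$. The number of zeros does not increase, and $D$ is nondecreasing. Spans $B'<B_1$ contribute dimension at most $2B_1$.

Taking the finite union over spans, shifts and classes proves Theorem 2. It also proves $\dim\mathcal E_B\le D(B)$ for $B\ge B_0=2B_1$. Together with Proposition 1, this proves Theorem 1. ∎
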